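# Depth Collapse in Graph Neural Networks with a Tight Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative weights give a graph neural network (GNN) a tight Lipschitz constant $\vartheta$ that is computed from small matrices. We determine how much nonlinear depth such a network can use. Suppose that the node features lie in a box of Euclidean radius $\rho$. We show that every mean-aggregation GNN, of any depth and width, is within $2\vartheta\rho/(\ell+1)$ of a network with $\ell$ nonlinear layers separated by linear graph filters. The new network has the same Lipschitz certificate, and the bound holds at every node of every graph. For nondecreasing activations the factor 2 disappears and non-negativity is preserved. The rate is optimal: an error of $\vartheta\rho/(\ell+2)$ can be unavoidable, whatever the width, weights and activations of the approximation. We deduce a depth-independent certificate against topology attacks. A change of graph that moves every linear diffusion by at most $\delta$ moves the network by at most $6\vartheta\rho\sqrt\delta$, and the square root is necessary.

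## 1 Introduction

A bound on the Lipschitz constant of a GNN turns its classification margins into robustness guarantees. Juvină et al. (2024) showed that, for non-negative weights, a tight bound is obtained by deleting the activations and replacing the graph by one eigenvalue. They trained robust node classifiers under this constraint. Their list of limitations includes the possible cost of non-negativity on other datasets and the absence of a guarantee against changes of topology.

Their formula has a notable feature: a neuron is charged only for the weight that passes through it. One can therefore stack arbitrarily many nonlinear layers without increasing the constant. Since depth can make unconstrained networks exponentially more efficient (Telgarsky, 2016), one may hope that it recovers whatever the sign constraint takes away.

In this work, we show that the benefit of depth is limited, and we find its exact order. In the worst case, accuracy $\varepsilon$ requires

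$$\Theta(\vartheta\rho/\varepsilon)$$

nonlinear layers, and this many always suffice. In terms of robustness, $\ell$ nonlinear layers reproduce every certified radius of an arbitrarily deep non-negative ReLU network up to $\rho/(\ell+1)$.

The reduction is explicit and uses neither data nor the graph. It also applies to signed weights when $\vartheta$ is computed from their absolute values. It can therefore remove the depth from estimates that deteriorate with the number of layers. We apply it to topology attacks and to inference by neighbor sampling.

Section 2 reviews earlier work, and Section 3 presents the main theorem and the construction. Section 4 gives the lower bounds and the two applications. Sections 5 and 6 conclude and discuss limitations. The proofs are in the appendices.

## 2 Related Work

### 2.1 Non-negative weights and path norms

Combettes & Pesquet (2020) identified the norm of the product of the weight matrices as a tight Lipschitz constant for non-negative networks. Juvină et al. (2024) reduced it to a small matrix computation for GNNs. For signed weights, the product of the absolute values gives a path norm (Neyshabur et al., 2015; Gonon et al., 2024).

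E & Wojtowytsch (2020) studied the associated function spaces at each depth. Nakhleh & Nowak (2026) showed that the complexity of related classes grows at most like the square root of the depth, up to logarithms. Such estimates bound the size of a class, but they do not produce shallow approximations of its members.

### 2.2 Depth reduction and separation

Deep ReLU networks have exact shallow representations when no control of the weights is required (An et al., 2017; Villani & Schoots, 2023). For monotone and input-convex networks, exact representation can require large depth (Bakaev et al., 2025).

The closest quantitative reduction we know is due to Golowich et al. (2018). When the product of the Frobenius norms is bounded, they approximate a network by at most $\ell$ layers followed by a univariate function, at rate $\ell^{-1/2}$. Their proof finds a layer of nearly rank one, which need not exist under a bound on $\vartheta$. Our hypothesis is weaker, our rate is $\ell^{-1}$, and message passing is allowed.

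In optimal stopping, Chen & Goldberg (2018) obtained a normalized error $1/(k+1)$ with $k$ levels of nested conditional expectations. Their expansion takes extrema along entire trajectories and does not yield a network of the type considered here.

Several ingredients of our proofs have antecedents. Applying a nonlinearity only with a small weight resembles stopping at Poisson times (Dupuis & Wang, 2002) and the path expansion of residual networks (Veit et al., 2016). Shifting and smoothing a monotone term follows the spirit of Krylov (2000). Our first lower bound uses a hidden parity, as in Cai et al. (1992).

### 2.3 Deep GNNs

Wu et al. (2019) observed that removing the activations of a graph convolutional network (GCN) often preserves its accuracy. Oversmoothing results (Oono & Suzuki, 2020) show that deep GNNs degenerate under a spectral gap condition. We assume no such condition, and our networks need not degenerate. The stability bounds of Gama et al. (2020) grow with the number of layers. The cost of recursive neighbor sampling grows exponentially with it (Hamilton et al., 2017; Sato et al., 2022).

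## 3 Proposed Approach

### 3.1 Background and preliminaries

A graph with $K$ nodes is described by a non-negative matrix $P\in\mathbb R^{K\times K}$ whose rows sum to one. The main example is mean aggregation, $P=D^{-1}A$, where $A$ is the adjacency matrix and $D$ the degree matrix. Directed and weighted graphs are allowed. Other normalizations are treated in Section 3.3.

An input $x$ is *admissible* if every node feature vector $x_v$ belongs to the box

$$\mathcal B=\prod_{j=1}^{N_0}[\bar x_j-r_j,\bar x_j+r_j].$$

We set $\rho=\|r\|$, where $\|\cdot\|$ is the Euclidean norm. Starting from $y^{(0)}=x$, the network computes

$$y_v^{(i)}=R_i\Big(w_0^{(i)}y_v^{(i-1)}+w_1^{(i)}\sum_uP_{v,u}\,y_u^{(i-1)}+b^{(i)}\Big)\in\mathbb R^{N_i},\qquad 1\le i\le m. \tag{1}$$

The operator $R_i$ applies a 1-Lipschitz function to each component, and this function may depend on the component. The biases are arbitrary. The logits are $T_v(P,x)=y_v^{(m)}$. With entrywise absolute values and the spectral norm $\|\cdot\|_{\rm S}$, define

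$$H(\mu)=\big(|w_0^{(m)}|+\mu|w_1^{(m)}|\big)\cdots\big(|w_0^{(1)}|+\mu|w_1^{(1)}|\big),\qquad \vartheta=\|H(1)\|_{\rm S}. \tag{2}$$

For non-negative weights, $\vartheta$ is the constant $\varphi(1)$ of Juvină et al. (2024).

The linear network $P^mx$ shows that the number of hops cannot be reduced in general. We therefore count nonlinear layers and allow linear graph filters between them.

**Definition 3.1.** An *expression of order $\ell$* is a finite formal sum

$$f=\beta+\sum_p c_pP^{t_p}g_p,\qquad \beta,c_p\in\mathbb R,\quad t_p\in\{0,1,\dots\}. \tag{3}$$

Each $g_p$ is either an input channel $x^j\in\mathbb R^K$ or, if $\ell\ge1$, a *unit* $\tau(f')$. Here $\tau\colon\mathbb R\to\mathbb R$ is 1-Lipschitz and acts nodewise, and $f'$ has order at most $\ell-1$. The coefficients and activations do not depend on the graph.

The *path polynomial* is the row vector defined recursively as follows: $h_{x^j}$ is the $j$-th canonical vector, $h_{\tau(f')}=h_{f'}$, and

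$$h_f(\mu)=\sum_p|c_p|\,\mu^{t_p}h_{g_p}(\mu).$$

An *$\ell$-layer filter network* $F$ is a vector of expressions of order $\ell$. Their path polynomials form the rows of $h_F$.

Since $P\ge0$, induction on (3) gives the nodewise inequality

$$|f(P,x)-f(P,x')|\le\sum_jh_{f,j}(P)\,|x^j-x'^j|. \tag{4}$$

The same inequality holds for the components of $T$, with the rows of $H$.

Let $\pi$ be a stationary distribution of $P$, and write $\|g\|_\pi^2=\sum_v\pi_v\|g_v\|^2$. By Jensen's inequality, $P$ is nonexpansive for $\|\cdot\|_\pi$. Hence $\|h_F(1)\|_{\rm S}$ is a Lipschitz constant of $F$ for this norm, and $\vartheta$ is one for $T$. On a regular undirected graph, these are Euclidean Lipschitz constants.

At the constant input $\bar x$, an expression or unit $f$ takes a constant value $\bar f$ that does not depend on the graph. Thus, for admissible inputs, (4) gives

$$|f_v(P,x)-\bar f|\le\Omega_f,\qquad\text{where }\Omega_f=h_f(1)\,r. \tag{5}$$

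### 3.2 Depth collapse

Set $\kappa=1$ if all the activations in (1) are nondecreasing, and $\kappa=2$ otherwise. Our main result is proved in Appendix A.

**Theorem 3.2.** *For every network (1) and every integer $\ell\ge0$, there is an $\ell$-layer filter network $F$ with the following properties.*

*(i) For every graph $P$, admissible input $x$ and node $v$, we have componentwise*

$$|T_v(P,x)-F_v(P,x)|\le\frac{\kappa\,H(1)\,r}{\ell+1}. \tag{6}$$

*In particular, $\|T_v(P,x)-F_v(P,x)\|\le\kappa\vartheta\rho/(\ell+1)$.*

*(ii) We have $h_F=H$, so $F$ has the same Lipschitz certificate as $T$.*

*(iii) If the weights of $T$ are non-negative and its activations are nondecreasing, the same holds for $F$. If every activation of $T$ is a ReLU or the identity, every unit of $F$ is a ReLU.*

*(iv) The network $F$ has at most $\ell\sum_{i=1}^mN_i$ distinct units, and its filters have degree at most $m$.*

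To interpret the theorem, suppose that $\vartheta>0$. Let $\gamma_v(T)$ be the margin of the correct logit over the best other logit at node $v$, divided by $\sqrt2\,\vartheta$. On a regular undirected graph, a positive $\gamma_v(T)$ is the Euclidean radius certified by $\vartheta$. Theorem 3.2 gives

$$\gamma_v(F)\ge\gamma_v(T)-\frac{\kappa\rho}{\ell+1}. \tag{7}$$

Thus $O(\rho/\gamma)$ nonlinear layers retain at least half of every certified radius that exceeds $\gamma$.

When all $w_1^{(i)}$ vanish, the theorem reduces a feed-forward network to $\ell$ hidden layers with skip connections. This includes the class of Golowich et al. (2018). For inputs of norm at most $B$, take the first-layer preactivations as features. Then $\rho=B\|w_0^{(1)}\|_{\rm F}$, and $\vartheta\rho\le B\prod_i\|w_0^{(i)}\|_{\rm F}$.

### 3.3 Symmetric GraphSAGE and GCN

Juvină et al. (2024) use a symmetric non-negative matrix $M$ in place of $P$ and allow node-dependent biases. Theorem 3.2 applies to their logits in two ways.

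(i) *Any of their models on a fixed graph.* View the model as a feed-forward network with weights $\boldsymbol W^{(i)}=\mathrm{Id}_K\otimes w_0^{(i)}+M\otimes w_1^{(i)}$. For non-negative weights, they prove that $\|\boldsymbol W^{(m)}\cdots\boldsymbol W^{(1)}\|_{\rm S}=\|H(\lambda_K)\|_{\rm S}$, where $\lambda_K$ is the largest eigenvalue of $M$. Take any box of Euclidean radius $\varrho$ in $\mathbb R^{KN_0}$. We obtain an $\ell$-layer network with the same certificate and total Euclidean error at most $\kappa\|H(\lambda_K)\|_{\rm S}\,\varrho/(\ell+1)$. Its coefficients may depend on the node.

(ii) *Normalized ReLU models on all graphs.* Let $M=D^{-1/2}AD^{-1/2}$, with self-loops added in the GCN case, and let $d(v)\ge1$ be the degrees. The substitution $y_v=\sqrt{d(v)}\,\tilde y_v$ replaces $M$ by $P=D^{-1}A$. Suppose that $x_v/\sqrt{d(v)}\in\mathcal B$. For biases of the form $\sqrt{d(v)}\,b^{(i)}$, including zero biases, we recover (1). The error at $v$ is then at most $\sqrt{d(v)}\,\vartheta\rho/(\ell+1)$, and the Euclidean certificate $\vartheta$ is preserved.

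For shared biases in (ii), carry $d(v)^{-1/2}\in[0,1]$ as an additional channel. The certificate for the original features is unchanged. In the error bound, $\vartheta\rho$ increases by $\frac12\|\sum_iW^{(m)}\cdots W^{(i+1)}|b^{(i)}|\|$, where

$$W^{(i)}=|w_0^{(i)}|+|w_1^{(i)}|.$$

### 3.4 Building the shallow network

Interval propagation from $\mathcal B$ assigns to each neuron an interval $I=[\underline z,\overline z]$ that contains its preactivation on every graph. Let $\sigma$ be its activation. For a sign $\varsigma\in\{-1,1\}$, equal to 1 when $\sigma$ is nondecreasing, define the *defect*

$$\eta=(\overline z-\underline z)-\varsigma\big(\sigma(\overline z)-\sigma(\underline z)\big). \tag{8}$$

The defect measures how far $\varsigma\sigma$ is from a translation on $I$. A large defect forces the interval to shrink, so the weighted sum of all defects is bounded independently of the depth.

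We keep $\ell+1$ copies of each neuron, of orders $0,\dots,\ell$. Copy $n$ mixes a linear bypass, which adds no depth, with a unit fed by the copies of order $n-1$. The weight of this unit is proportional to the defect, capped at one.

---
**Algorithm 1** Reduction to $\ell$ nonlinear layers

Set $e^{(0)}=0$ and $f^{(0,n)}=x$ for $0\le n\le\ell$.

For $i=1,\dots,m$ and each neuron $j$ of layer $i$:

1. Compute $I$, the sign $\varsigma$ of Lemma A.1, and $\eta$.
2. Set $q=(W^{(i)}e^{(i-1)})_j$ and $e_j^{(i)}=q+\eta/2$.
3. For $0\le n\le\ell$, set $g_n=\big(w_0^{(i)}f^{(i-1,n)}+w_1^{(i)}Pf^{(i-1,n)}+b^{(i)}\big)_j$.
4. Set $f_j^{(i,0)}=\varsigma(g_0+\beta_0)$, where $\beta_0$ is the midpoint of the range of $\varsigma\sigma-\mathrm{Id}$ on $I$.
5. For $1\le n\le\ell$, apply Lemma A.2 to $\varsigma\sigma$ with $a=q/(n+1)$ and $a'=q/n$, and set
$$f_j^{(i,n)}=\varsigma\big((1-\theta)g_n+\theta\,\tau(g_{n-1})+\beta\big).$$

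Return $F=f^{(m,\ell)}$.

---

## 4 Optimality and Consequences

### 4.1 Lower bounds

For scalar networks, let $\mathcal E(T,F)$ be the supremum of $|T_v-F_v|$ over finite unweighted undirected trees with mean aggregation, their nodes, and admissible inputs. The next theorem is proved in Appendix B.

**Theorem 4.1.** *Let $\ell\ge1$.*

*(i) There is a network $T$ of width two, with non-negative weights, absolute value and identity activations, and $\vartheta=\rho=1$, such that every $\ell$-layer filter network $F$ satisfies*

$$\mathcal E(T,F)\ge\frac{\vartheta\rho}{\ell+2}.$$

*This holds even if units may be arbitrary continuous functions of finitely many expressions of lower order.*

*(ii) For every integer $\Lambda\ge1$, there is a ReLU network $T$ of width one, with non-negative weights, $\vartheta=1$ and $\rho=1/2$, such that every $\ell$-layer filter network with $h_F(1)\le\Lambda$ satisfies*

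$$\mathcal E(T,F)\ge\frac{\vartheta\rho}{144\,\Lambda\,\ell}.$$

By (i), the worst-case error over all non-negative networks (1) lies between $\vartheta\rho/(\ell+2)$ and $2\vartheta\rho/(\ell+1)$. By (ii), the rate is already optimal for ReLU. It remains so if the approximation may use signed weights, arbitrary 1-Lipschitz activations, and a certificate larger by any fixed factor.

### 4.2 Robustness to topology attacks

Let $P$ be the clean graph and $Q$ an attacked graph on the same nodes. Let $\|\cdot\|_*$ be either the maximum norm or $\|\cdot\|_\pi$, where $\pi$ is stationary for $P$. The effect of the attack on linear diffusions is

$$\delta=\max_{0\le t\le m}\ \max_{\|g\|_\infty\le1}\|P^tg-Q^tg\|_*. \tag{9}$$

A layer-by-layer argument bounds the effect on $T$ by $m\vartheta\rho\,\delta$. Depth collapse removes the factor $m$ (Appendix C.1).

**Theorem 4.2.** *For every network (1), admissible input $x$ and logit $j$,*

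$$\|T^j(P,x)-T^j(Q,x)\|_*\le6\,(H(1)r)_j\sqrt\delta\le6\,\vartheta\rho\sqrt\delta.$$

*The exponent is optimal for the maximum norm. For every integer $k\ge2$, there are two directed graphs on six nodes with $\delta=k^{-2}$, and a non-negative network whose outputs on them differ by at least $\vartheta\rho\sqrt\delta/4$.*

No mixing or symmetry is assumed. An attack can substantially change a deep certified network only if it can substantially change a linear diffusion.

### 4.3 Computational efficiency

At fixed accuracy, the cost of evaluating one node by sampling is only linear in the depth (Appendix C.2).

**Corollary 4.3.** *Let $\ell\ge1$. After preprocessing the network alone, any logit at any node can be estimated with root mean square error at most $3\vartheta\rho/(\ell+1)$. The estimator reads at most $(\ell+1)^{4(\ell+1)}$ feature values and draws at most $2m(\ell+1)^{4(\ell+1)}$ random neighbors.*

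The number of features read depends on neither the depth, the width, nor the graph.

## 5 Conclusion

The constant that certifies a non-negative GNN also determines how much nonlinear depth the network can use. To accuracy $\varepsilon$, the worst-case answer is of order $\vartheta\rho/\varepsilon$, uniformly over graphs. An explicit construction attains this order and preserves the certificate. The same constant then controls topology attacks and sampled inference at any depth.

## 6 Limitations and Future Work

(i) *Size.* The reduction lowers the nonlinear depth, but not the number of hops or neurons. The bounds are mainly informative for deep networks, and the cost in Corollary 4.3 grows rapidly with the accuracy.

(ii) *Scope of the lower bounds.* The ReLU bound assumes that the approximation has a bounded certificate. Both parts of Theorem 4.1 use message passing, so we do not claim optimality for feed-forward networks. The example in Theorem 4.2 uses directed graphs and a non-monotone activation.

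(iii) *Input domain.* The radius $\rho$ is that of a box containing the features. It can exceed the radius of the smallest enclosing ball.

(iv) *Aggregation.* Attention and maximum aggregation are not covered.

# A Depth Collapse

## A.1 Preliminary results

In this subsection, $\sigma\colon\mathbb R\to\mathbb R$ is 1-Lipschitz, $I=[\underline z,\overline z]$, and $|I|$ denotes the length of $I$.

**Lemma A.1.** *There is a sign $\varsigma$ for which the defect (8) satisfies $0\le\eta\le2(|I|-|\sigma(I)|)$. If $\sigma$ is nondecreasing, the choice $\varsigma=1$ gives $\eta=|I|-|\sigma(I)|$.*

*Proof.* The inequality $\eta\ge0$ and the last claim are immediate. Choose $\varsigma$ so that $\varsigma\sigma$ attains its minimum and maximum on $I$ at points $u$ and $u'$, respectively, with $u\le u'$. Then $u'-u\ge|\sigma(I)|$, and

$$\varsigma\sigma(\overline z)-\varsigma\sigma(\underline z)\ge|\sigma(I)|-(\overline z-u')-(u-\underline z)\ge2|\sigma(I)|-|I|.$$

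Substituting in (8) gives the result. $\square$

The next lemma combines two estimates of a preactivation. Only the less accurate one passes through a nonlinearity.

**Lemma A.2.** *Let $\eta=|I|-(\sigma(\overline z)-\sigma(\underline z))$ and $0\le a\le a'$. There exist $\theta\in[0,1]$ with $2a'\theta\le\eta$, a constant $\beta$, and a 1-Lipschitz function $\tau$ such that*

$$\big|(1-\theta)u+\theta\tau(u')+\beta-\sigma(z)\big|\le(1-\theta)a+\theta a' \tag{10}$$

*whenever $z\in I$, $|u-z|\le a$ and $|u'-z|\le a'$. If $\sigma$ is nondecreasing, so is $\tau$. If $\sigma$ is the ReLU, then $\tau$ can be taken to be a ReLU up to shifts of its input and output.*

*Proof.* On $I$, the function $\Delta=\mathrm{Id}-\sigma$ is nondecreasing, with total increase $\eta$.

If $\eta=0$, take $\theta=0$, $\tau=\sigma$ and $\beta=-\Delta(\underline z)$. If $\eta>0$ and $\eta\ge2a'$, take $\theta=1$, $\tau=\sigma$ and $\beta=0$. In both cases (10) is immediate.

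Suppose now that $0<\eta<2a'$. Set $\theta=\eta/(2a')$ and $\beta=0$. Extend $\Delta$ continuously by constants outside $I$, and define

$$\bar\Delta(t)=\frac1{2a'}\int_{t-a'}^{t+a'}\Delta(s)\,ds.$$

Its derivative is $(\Delta(t+a')-\Delta(t-a'))/(2a')$. Since $\Delta$ is nondecreasing,

$$0\le\bar\Delta'\le\theta,\qquad\bar\Delta(z-a')\le\Delta(z)\le\bar\Delta(z+a')\quad(z\in I). \tag{11}$$

Hence $\tau=\mathrm{Id}-\bar\Delta/\theta$ is nondecreasing and 1-Lipschitz. It follows that

$$\begin{aligned}(1-\theta)u+\theta\tau(u')&\le(1-\theta)(z+a)+\theta(z+a')-\bar\Delta(z+a')\\&\le\sigma(z)+(1-\theta)a+\theta a'.\end{aligned}$$

Using $z-a$ and $z-a'$ gives the corresponding lower bound, which proves (10).

This argument uses only (11). For the ReLU, set $z_0=\min\{\overline z,0\}$. Then $\Delta(z)=\min\{z,z_0\}$ on $I$, and $\eta=z_0-\underline z$. Replace the moving average by

$$\bar\Delta(t)=z_0-\theta\,(z_0+a'-t)_+.$$

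Its slopes lie in $[0,\theta]$, and $\bar\Delta(z+a')=z_0-\theta(z_0-z)_+\ge\Delta(z)$. If $z\ge z_0$, then $\bar\Delta(z-a')\le z_0=\Delta(z)$. If $z<z_0$, then

$$\bar\Delta(z-a')\le z_0-2a'\theta=\underline z\le\Delta(z).$$

Thus (11) holds, and $\tau(t)$ equals $(t-z_0-a')_+$ plus a constant. $\square$

## A.2 Proof of Theorem 3.2

*Step 1: the total defect.* Let $\bar y^{(0)}=\bar x$ and $r^{(0)}=r$. For neuron $j$ of layer $i$, let $I$ be the interval with center

$$\big((w_0^{(i)}+w_1^{(i)})\bar y^{(i-1)}+b^{(i)}\big)_j$$

and half-length $(W^{(i)}r^{(i-1)})_j$. Let $\bar y_j^{(i)}$ and $r_j^{(i)}$ be the center and half-length of $\sigma(I)$. Each row of $P$ takes a convex combination. By induction, the preactivation therefore belongs to $I$ for every graph, node and admissible input.

Lemma A.1 gives $\eta/2\le\kappa(W^{(i)}r^{(i-1)}-r^{(i)})_j$. With $e^{(i)}$ as in Algorithm 1, this yields

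$$e^{(i)}+\kappa r^{(i)}\le W^{(i)}\big(e^{(i-1)}+\kappa r^{(i-1)}\big).$$

Since $W^{(i)}\ge0$ and $e^{(0)}=0$, we obtain

$$e^{(m)}\le\kappa H(1)r. \tag{12}$$

*Step 2: the error.* We prove by induction on $i$ that, for every $0\le n\le\ell$, the expression $f_j^{(i,n)}$ has order $n$ and satisfies

$$|f_j^{(i,n)}-y_j^{(i)}|\le\frac{e_j^{(i)}}{n+1} \tag{13}$$

at every node. This is clear for $i=0$.

Consider a neuron of layer $i$ with true preactivation $z$. Affine combinations and multiplication by $P$ do not increase the order, and $P$ does not increase the maximum norm. Hence $g_n$ has order $n$, and

$$|g_n-z|\le\frac q{n+1}.$$

For $n=0$, the function $\varsigma\sigma-\mathrm{Id}$ is within $\eta/2$ of $\beta_0$ on $I$. The error is therefore at most $q+\eta/2=e_j^{(i)}$.

For $n\ge1$, both $g_n$ and $\tau(g_{n-1})$ have order $n$. With $a=q/(n+1)$ and $a'=q/n$, we have $a'-a=a'/(n+1)$. Lemma A.2 bounds the error by

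$$a+\theta(a'-a)=\frac{q+\theta a'}{n+1}\le\frac{q+\eta/2}{n+1}=\frac{e_j^{(i)}}{n+1}.$$

This proves (13). Taking $i=m$ and $n=\ell$, and using (12), gives (i).

*Step 3: the structure.* By induction, every $g_n$ has as its path polynomial the $j$-th row of the product (2) for the first $i$ layers. The new expression combines two of them with absolute weights $1-\theta$ and $\theta$, or uses $g_0$ with absolute weight one. It thus has the same path polynomial, which proves (ii).

For nondecreasing activations we have $\varsigma=1$, so no negative coefficient is introduced. An identity activation has zero defect and creates no unit. The shifts of a ReLU are absorbed into the biases. Together with Lemma A.2, this proves (iii).

Each neuron creates at most $\ell$ units, and each layer raises the filter degrees by at most one. This proves (iv). $\square$

# B Lower Bounds

## B.1 Reduction to undirected trees

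**Lemma B.1.** *Let $P$ have rational entries, let $x$ be admissible, and let $v$ be a node. For every network $T$ and every filter network $F$ with continuous units,*

$$\mathcal E(T,F)\ge|T_v(P,x)-F_v(P,x)|.$$

*Proof.* Let $L\ge1$ bound the total number of hops along any chain of nested terms in $T$ or $F$. Let $B$ be a positive integer for which $BP$ has integer entries. Build a tree of height $L$ whose root has label $v$. Each vertex of depth less than $L$ and label $u$ receives $BP_{u,u'}$ children with label $u'$, for every $u'$. Assign features according to the labels.

By symmetry, every signal depends only on the sequence of labels from the root. Mean aggregation thus acts on a finite set of sequences that does not depend on $B$. At an internal vertex other than the root, it gives weight $1/(B+1)$ to the parent and total weight $BP_{u,u'}/(B+1)$ to the children with label $u'$. At the root, the weights are exactly $P_{v,u'}$.

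As $B\to\infty$, these rows converge to those of the directed unrolling of $P$. The root outputs use no row of depth $L$. By continuity, they converge to $T_v(P,x)$ and $F_v(P,x)$. $\square$

It therefore suffices to construct directed examples. We describe each row of $P$ as one step of a random walk.

## B.2 Proof of Theorem 4.1(i)

Let $k=\ell+1$, $\xi=1/(k+1)$ and $\mathcal B=[-1,1]$. Define

$$y^{(0)}=\xi x,\qquad y^{(i)}=|Py^{(i-1)}+\xi x|-\xi\quad(1\le i\le k),\qquad T=Py^{(k)}.$$

This has the form (1): a second channel carries $x$, and the constants $-\xi$ are moved into the next biases. The weights are non-negative, and $\vartheta=(k+1)\xi=1$.

For $0\le t\le k$ and $\alpha,\omega\in\{-1,1\}$, take a node $(t,\alpha,\omega)$ at level $t$, with feature $\alpha$. If $t<k$, it moves to $(t+1,\alpha',\alpha'\omega)$, where $\alpha'$ is a uniform sign. Add two absorbing nodes with features $-1$ and $1$. The node $(k,\alpha,\omega)$ moves to the one with feature $\omega$.

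*The deep network recovers $\omega$.* At level $k$ we have $Py^{(0)}=\xi\omega$. Suppose that $Py^{(i-1)}=\xi\omega$ at level $k-i+1$. Since $|\omega+\alpha|-1=\alpha\omega$, we have $y^{(i)}=\xi\alpha\omega$ at that level. At level $k-i$, it follows that

$$Py^{(i)}=\xi\,\mathbb E[\alpha'\cdot\alpha'\omega]=\xi\omega.$$

Hence $T=\xi\omega$ at level 0.

*A shallow network does not.* We claim that an expression of order $n$ does not depend on $\omega$ at any level $t<k-n$. Consider a term $P^sg$ in (3). The signal $g$ does not depend on $\omega$ at levels up to $k-n$. This is clear for the input channel, and it is the induction hypothesis for a unit, including a multivariate one. For $t<k-n$, there are three cases:

- If $s=0$, the claim is immediate.
- If $s=1$, the term averages a function of $\alpha'$ alone.
- If $s\ge2$, the position of the walk after two steps is uniform on the next-but-one level, or on the two absorbing nodes. Its law does not depend on $\omega$.

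This proves the claim. For $n=\ell=k-1$, the network $F$ takes the same value at $(0,1,1)$ and $(0,1,-1)$, where $T$ takes the values $\xi$ and $-\xi$. One of the two errors is at least $\xi=1/(\ell+2)$. Lemma B.1 concludes the proof. $\square$

## B.3 Proof of Theorem 4.1(ii)

Let $k=9\Lambda\ell$, $\xi=1/(2k)$ and $\mathcal B=[0,1]$. Define

$$y^{(0)}=x,\qquad y^{(i)}=(Py^{(i-1)}-\xi)_+,\qquad T=y^{(k)}.$$

For each $1\le s\le k-1$, we build a graph $G_s$. It has two paths $(a_t)$ and $(b_t)$ at levels $0\le t<s$, three paths $(u_t)$, $(v_t^+)$ and $(v_t^-)$ at levels $s\le t\le k$, and one more node $o$ at level $s$. The walk advances along each path, and the nodes at level $k$ are absorbing. The remaining transitions are

$$a_{s-1}\to\tfrac12u_s+\tfrac14v_s^++\tfrac14v_s^-,\qquad b_{s-1}\to\tfrac12u_s+\tfrac12o,\qquad o\to\tfrac12v_{s+1}^++\tfrac12v_{s+1}^-.$$

The features are $x(u_k)=1$ and $x(v_k^\pm)=(k-s\pm1)\xi$, and they vanish elsewhere.

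*The deep network separates the roots in every $G_s$.* At $u_s$, $v_s^+$, $v_s^-$ and $o$, the signal $y^{(k-s)}$ takes the values $1-(k-s)\xi$, $\xi$, $0$ and $0$. Therefore

$$T_{b_0}=\tfrac12\big(1-(k+s)\xi\big)>0,\qquad T_{a_0}=T_{b_0}+\xi/4. \tag{14}$$

*A shallow network cannot do so for every $s$.* For an expression or unit $f$ evaluated on $G_s$, let

$$\nu_{s,t}(f)=(P^tf)(a_0)-(P^tf)(b_0)=\begin{cases}f(a_t)-f(b_t),&t<s,\\ \frac14\big(f(v_s^+)+f(v_s^-)-2f(o)\big),&t=s,\\ 0,&t>s.\end{cases}$$

If both features $x(v_k^\pm)$ were replaced by $(k-s)\xi$, the values of $f$ at $v_s^+$, $v_s^-$ and $o$ would coincide. By (4), this replacement changes each value by at most $\xi h_f(1)$. Hence

$$|\nu_{s,s}(f)|\le\xi h_f(1). \tag{15}$$

Set $S_t(f)=\sum_{s=1}^{k-1}|\nu_{s,t}(f)|$. We show that every expression of order $n$ satisfies

$$S_t(f)\le n\,\xi\,h_f(1)\qquad\text{for all }t\ge0. \tag{16}$$

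The input channel has $S_t(x)=0$. For a unit $\tau(f')$, the terms with $s>t$ do not increase, since $\tau$ is 1-Lipschitz. The terms with $s<t$ vanish, and the term $s=t$, if present, is bounded by (15). Thus

$$S_t(\tau(f'))\le S_t(f')+\xi h_{f'}(1).$$

Finally, (3) gives $S_t(f)\le\sum_p|c_p|\,S_{t+t_p}(g_p)$. This proves (16) by induction.

By (16) with $t=0$, some $s$ satisfies

$$|F_{a_0}-F_{b_0}|\le\frac{\ell\xi\Lambda}{k-1}\le\frac\xi8.$$

By (14), the error at one of these two nodes is at least $\xi/16=1/(288\Lambda\ell)$. Since $\vartheta\rho=1/2$, Lemma B.1 concludes the proof. $\square$

# C Consequences

## C.1 Proof of Theorem 4.2

*Upper bound.* Write $f_P$ and $f_Q$ for the values of an expression on the two graphs. We claim that, if $f$ has order $n$ and filters of degree at most $m$, then

$$\|f_P-f_Q\|_*\le(n+1)\,\delta\,\Omega_f. \tag{17}$$

Both matrices preserve constants, so each term of (3) satisfies

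$$P^tg_P-Q^tg_Q=P^t(g_P-g_Q)+(P^t-Q^t)(g_Q-\bar g).$$

The second part has norm at most $\delta\Omega_g$, by (5) and (9). The first part vanishes for an input channel. For a unit, it has norm at most $n\delta\Omega_g$ by induction, because $P$ and nodewise 1-Lipschitz maps are nonexpansive for $\|\cdot\|_*$. Summing with the weights $|c_p|$ proves (17).

Apply Theorem 3.2 on both graphs, with the same network $F$. For every $\ell\ge0$,

$$\|T^j(P,x)-T^j(Q,x)\|_*\le\Big(\frac4{\ell+1}+(\ell+1)\delta\Big)(H(1)r)_j.$$

If $\delta=0$, let $\ell\to\infty$. Otherwise take $\ell+1=\lceil2/\sqrt\delta\rceil$. Since $\delta\le2$, the first factor is at most $4\sqrt\delta+\delta\le6\sqrt\delta$.

*Optimality.* Let $\delta=k^{-2}$ and $\xi=1/k$. Take four nodes $(\alpha,\omega)\in\{-1,1\}^2$ and two absorbing nodes $\top$ and $\bot$. For $s\in\{0,1\}$, the matrix $P_s$ sends $(\alpha,\omega)$

- to $(\alpha',\alpha'\omega)$ with probability $(1-\delta)/2$, for each sign $\alpha'$;
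- to $\top$ with probability $\delta(1+s\omega)/2$;
- to $\bot$ with probability $\delta(1-s\omega)/2$.

Regard $\omega$ as a signal that vanishes at $\top$ and $\bot$. Then

$$(P_1-P_0)g=\tfrac\delta2\big(g(\top)-g(\bot)\big)\,\omega,\qquad P_0\,\omega=0.$$

For $t\ge1$, it follows that

$$P_1^t-P_0^t=\sum_{i=0}^{t-1}P_0^i(P_1-P_0)P_1^{t-1-i}=P_1-P_0.$$

So (9) equals $\delta$ for the maximum norm.

Let $x^1\in[0,2]$ equal 2 at $\top$ and 0 elsewhere. Let $x^2\in[-1,1]$ equal $\alpha$ at $(\alpha,\omega)$ and 1 at the absorbing nodes. With $\lambda_i=(1-\delta)^i$, define

$$y^{(0)}=x^1,\qquad y^{(i)}=|Py^{(i-1)}+\xi x^2-\delta\lambda_{i-1}|-\xi,\qquad T=y^{(k)}.$$

This network has non-negative weights, $H(1)=(1,1)$ and $\vartheta\rho=2$. Note that $0\le1-\lambda_i\le\xi$ for $i\le k$. We claim that, on $P_s$,

$$y^{(i)}(\top)=\lambda_i+1,\qquad y^{(i)}(\bot)=\lambda_i-1,\qquad y^{(i)}(\alpha,\omega)=s(1-\lambda_i)\,\alpha\omega.$$

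This holds for $i=0$. If it holds for $i-1$, the preactivations at the absorbing nodes are $\lambda_i\pm1+\xi\ge0$. At $(\alpha,\omega)$, the preactivation is $s(1-\lambda_i)\omega+\xi\alpha$, whose absolute value is $\xi+s(1-\lambda_i)\alpha\omega$. This proves the claim.

The outputs on $P_0$ and $P_1$ therefore differ by

$$1-(1-k^{-2})^k\ge\frac1{2k}=\frac{\vartheta\rho\sqrt\delta}4.\qquad\square$$

## C.2 Proof of Corollary 4.3

Build $F$ by Theorem 3.2, and fix an integer $S\ge2$. We estimate an expression $f$ at a node $v$ recursively. If $\Omega_f=0$, return $\bar f$.

Otherwise, draw a term $p$ of (3) with probability $|c_p|\Omega_{g_p}/\Omega_f$. Run $t_p$ steps of the walk from $v$, ending at $u$, and consider

$$Z=\operatorname{sign}(c_p)\,\frac{\Omega_f}{\Omega_{g_p}}\,\big(g_p(u)-\bar g_p\big).$$

Then $\mathbb EZ=f_v-\bar f$, and $|Z|\le\Omega_f$ by (5). Return $\bar f$ plus the average of $S$ independent copies of $Z$. Whenever $g_p=\tau(f')$, replace $f'_u$ by its recursive estimate.

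For an expression of order $n$, the root mean square error is at most $(n+1)\Omega_f/\sqrt S$. Indeed, averaging exact copies contributes at most $\Omega_f/\sqrt S$. The recursive replacements contribute at most $n\Omega_f/\sqrt S$, by induction and Minkowski's inequality.

The procedure reads at most $S^{n+1}$ feature values. It runs at most $S+\dots+S^{n+1}\le2S^{n+1}$ walks, each of length at most $m$. Take $n=\ell$ and $S=(\ell+1)^4$. Adding the error (6) gives a total of at most $(\kappa+1)\vartheta\rho/(\ell+1)\le3\vartheta\rho/(\ell+1)$. $\square$
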